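\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{definition}[theorem]{\indent Definition}
\newtheorem{proposition}[theorem]{\indent Proposition}
\newtheorem{corollary}[theorem]{\indent Corollary}
\newtheorem{lemma}[theorem]{\indent Lemma}
\newtheorem{remark}[theorem]{\indent Remark}
\newtheorem{example}[theorem]{\indent Example}
\numberwithin{equation}{section}
\allowdisplaybreaks

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\cF{\mathcal{F}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cL{\mathcal{L}}
\def\cK{\mathcal{K}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf On the Critical Radii for Time-Consistent Solutions of Discrete-Time
Time-Inconsistent Stochastic Linear-Quadratic Control}
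\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} We study discrete-time time-inconsistent stochastic
linear-quadratic problems in which the block matrix of the dynamics has norm at
most $\rho$, the current control has unit weight, and the weights at lag $j$ lie
between $-\sigma d_jI$ and $d_jI$. Here $d$ is a positive nonincreasing discount
function and $0\le\sigma\le1$. Two critical radii $\rho_f<\rho_o$ are determined
exactly from $d$ and $\sigma$. All problems of this class, of every dimension and
horizon, have open-loop equilibrium controls if and only if $\rho\le\rho_o$. For
$\sigma>0$, they all have linear feedback equilibrium strategies if and only if
$\rho\le\rho_f$. For $\sigma=0$ the strategy always exists. Its gains are
uniformly bounded if $\rho\le\rho_f$, and otherwise their largest possible size
on the horizon $N$ is $\exp(2^{N+o(N)})$. For discounted identity weights with
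$d$ rational and computable in polynomial time, the same radius separates two
computational regimes: up to $\rho_f$ the strategy can be approximated in
polynomial time, and beyond $\rho_f$ finding the sign of a gain is
PosSLP-complete, even with two states, one input and no noise.

\section{Introduction}

Let $N$ be a positive integer, $\T=\{0,\dots,N-1\}$ and $\T_t=\{t,\dots,N-1\}$.
A decision maker at time $t\in\T$, called Player $t$, describes the future by the
system
\begin{equation}\label{system}
\left\{\begin{array}{l}
X^t_{k+1}=A_{t,k}X^t_k+B_{t,k}u_k+(C_{t,k}X^t_k+D_{t,k}u_k)w_k,\\[1mm]
X^t_t=x,\quad k\in\T_t,
\end{array}\right.
\end{equation}
with states in $\R^n$ and controls in $\R^m$, and evaluates it by
\begin{equation}\label{cost}
J(t,x;u)=\sum_{k=t}^{N-1}\E\big[(X^t_k)^TQ_{t,k}X^t_k+u_k^TR_{t,k}u_k\big]
+\E\big[(X^t_N)^TQ_{t,N}X^t_N\big].
\end{equation}
All matrices are deterministic and the weights are symmetric. The scalar noise
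generates a filtration $\{\cF_k\}$, with $\cF_{-1}$ trivial, and satisfies
$\E[w_k|\cF_{k-1}]=0$ and $\E[w_k^2|\cF_{k-1}]=1$. A control is admissible if
each $u_k$ is square integrable and $\cF_{k-1}$-measurable.

\textbf{Problem (LQ).} Given an initial pair $(t,x)\in\T\times\R^n$, minimize
(\ref{cost}) over the admissible controls, subject to (\ref{system}).

Since the data depend on $t$, later players need not follow the plan of Player
$t$. Following Strotz \cite{Strotz}, one therefore looks for an equilibrium among
the players. Li, Ni and Zhang \cite{LNZ} treated two such notions for Problem
(LQ), the open-loop equilibrium control and the linear feedback equilibrium
strategy. They associated nonsymmetric generalized difference Riccati equations
(GDREs) with the first notion and symmetric GDREs with the second. They observed
that the nonsymmetric equations have to be checked case by case, even for
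definite weights, and asked for a condition that guarantees solvability
\cite[end of Section 2]{LNZ}. For the second notion, they obtained existence and
uniqueness whenever $Q_{t,k}\ge0$ and $R_{t,k}>0$ \cite[Corollary 3.4]{LNZ}.

The last result says nothing about the size of the equilibrium, which can be
enormous.

\begin{example}\label{ex-intro}\rm
Let $n=m=1$ and $C_{t,k}=D_{t,k}=0$, and let all weights equal $1$. Put
$\theta_1=1$, $\theta_{j+1}=(1+\theta_j/2)^2$ and
$\gamma_j=\theta_j/(2\sqrt{1+\theta_j})$. With $j=N-k$, take the unit vectors
\[
(A_{k,k},B_{k,k})=\frac{(\sqrt{1+\theta_j},\,-1)}{\sqrt{2+\theta_j}},\qquad
(A_{t,k},B_{t,k})=\frac{(1,\,\gamma_j)}{\sqrt{1+\gamma_j^2}}\quad(t<k).
\]
Determine the feedback equilibrium.
\end{example}

\emph{Solution.} Suppose that Players $0,\dots,k$ all assign the cost
$\theta_jy^2$ to the state $y$ at time $k+1$, as they do for $k=N-1$. Then Player
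$k$ chooses $u_k=\gamma_jX_k$. The earlier players therefore assign the cost
$(1+\gamma_j^2)(1+\theta_j)y^2=\theta_{j+1}y^2$ to the state $y$ at time $k$. By
induction, $u_0=\gamma_Nx$. For $N=10$ we have $\gamma_N>10^{16}$, although the
zero control costs at most $11x^2$. \hfill$\square$

\medskip

Our aim is to find exactly how large the system matrices may be before such
growth, or the loss of an equilibrium, becomes possible. Fix a discount function
$1=d_0\ge d_1\ge\cdots>0$, a number $\sigma\in[0,1]$ that measures
indefiniteness, and $\rho>0$. Let $\cC(\rho,\sigma,d)$ be the class of all
Problems (LQ), with arbitrary $n$, $m$ and $N$, that satisfy the following two
conditions.

\smallskip
(H1) The matrices
$F_{t,k}=\begin{bmatrix}A_{t,k}&B_{t,k}\\C_{t,k}&D_{t,k}\end{bmatrix}$ have
spectral norm at most $\rho$.

\smallskip
(H2) $R_{k,k}=I$, and each $Q_{t,k}$ and $R_{t,k}$ lies between
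$-\sigma d_{k-t}I$ and $d_{k-t}I$.

\smallskip\noindent
For $\beta\ge0$ write $q=q(\beta)=\sqrt{1+\beta^2}$, and introduce two series with
positive terms,
\begin{align}
\Lambda_o(\rho,\beta)&=\sum_{j\ge1}d_j\rho^{2j}
\big[(1+\sigma)q^j-(1-\sigma)\beta\big],\label{Lo}\\
\Lambda_f(\rho,\beta)&=\sum_{j\ge1}d_j\rho^{2j}q^{2j}
\big[(1+\sigma)q-(1-\sigma)\beta\big].\label{Lf}
\end{align}
The \emph{critical radii} are
\begin{equation}\label{radii}
\rho_\ast=\rho_\ast(\sigma,d)
=\sup\{\rho>0:\ \Lambda_\ast(\rho,\beta)\le2\beta\text{ for some }\beta>0\},
\qquad \ast\in\{o,f\}.
\end{equation}
For $d_j\equiv1$, for instance, $\rho_f=1/\sqrt{2(1+\sigma)}$. We prove the
following.

\begin{itemize}
\item Open-loop equilibrium controls exist throughout $\cC(\rho,\sigma,d)$ if and
only if $\rho\le\rho_o$ (Theorem \ref{thm-open}). This is a solvability condition
of the kind requested in \cite{LNZ}, and it is the best one that can be stated in
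terms of $\rho$, $\sigma$ and $d$.

\item If $\sigma>0$, linear feedback equilibrium strategies exist throughout the
class if and only if $\rho\le\rho_f$. If $\sigma=0$, the worst gain passes from
bounded to doubly exponential in $N$ at $\rho_f$ (Theorem \ref{thm-fb}). For both
notions we find the exact worst gain on each horizon before a scalar recursion
breaks down.

\item For discounted identity weights and polynomial-time computable rational
$d$, the computation of the strategy becomes PosSLP-hard as soon as $\rho$ exceeds
$\rho_f(0,d)$, whereas up to that radius it can be approximated in polynomial time
(Theorem \ref{thm-comp}).

\item One always has $\rho_f<\rho_o$ (Theorem \ref{thm-compare}).
\end{itemize}

In continuous time, open-loop equilibria were studied by Hu, Jin and Zhou
\cite{HJZ}, and closed-loop equilibria by Yong \cite{Yong11,Yong17} and by Cai,
Chen, Peng and Wei \cite{CCPW}. Yong \cite{Yong11} obtained an a priori bound for
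definite weights that are monotone in the initial time, in a game where every
player evaluates the actual trajectory. His comparison argument is used in Theorem
\ref{thm-comp}(iii). Example \ref{ex-intro} shows that it does not extend to
players who use their own models. In discrete time, the work \cite{LNZ} was
continued by Ni, Zhang and Krstic \cite{NZK} and by Ni, Li, Zhang and Krstic
\cite{NLZK}; see also \cite{QZ}. Their criteria concern one problem at a time and
require its difference equations to be solved.

Among results on whole classes, Chen, Li and Wang \cite{CLW} recently found the
critical exponent of a power discount function for the existence of stationary
equilibria in definite, continuous-time, infinite-horizon problems. The worst-case
horizon sensitivity of the time-consistent regulator is determined in \cite{PEP},
where shift systems are extremal, as they are in Section 2. We know of no earlier
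exact norm threshold for Problem (LQ). The one-step estimate of Section 3 is a
form of Wielandt's inequality \cite[Section 7.4]{HJ}. The problem PosSLP comes
from \cite{ABKM}, and Etessami and Yannakakis \cite{EY} used it to give lower
bounds for approximating Nash equilibria of finite games.

Sections 2 and 3 deal with the open-loop and the feedback radius, respectively.
The two are compared in Section 4 and evaluated in Section 5. Section 6 states
what remains open. Two longer proofs are placed in the Appendix.

\section{Critical radius for open-loop equilibrium control}

Write $\|\xi\|_2=(\E|\xi|^2)^{1/2}$. Condition (H1) gives
\begin{equation}\label{step}
\|X^t_{k+1}\|_2^2\le\rho^2\big(\|X^t_k\|_2^2+\|u_k\|_2^2\big).
\end{equation}
For an initial pair $(t,x)$ and an admissible $u$, the actual state is defined by
\[
X^*_{k+1}=A_{k,k}X^*_k+B_{k,k}u_k+(C_{k,k}X^*_k+D_{k,k}u_k)w_k,\qquad X^*_t=x .
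\]

\begin{definition}[\cite{LNZ}]
An admissible $u$ is an open-loop equilibrium control for $(t,x)$ if, for each
$k\in\T_t$, the cost $J(k,X^*_k;u|_{\T_k})$ cannot be lowered by an admissible
change of $u_k$ alone.
\end{definition}

Let $X^k$ be the state of Player $k$ started from $X^*_k$ under $u|_{\T_k}$. Let
$Y^k[v]$ be the state of Player $k$ started from $0$ under $(v,0,\dots,0)$.
Replacing $u_k$ by $u_k+v$ changes the cost of Player $k$ by
$2\cL_k(v)+\cK_k(v)$, where
\begin{align*}
\cL_k(v)&=\E[v^Tu_k]+\sum_{\ell=k+1}^N\E\big[Y^k_\ell[v]^TQ_{k,\ell}X^k_\ell\big],\\
\cK_k(v)&=\|v\|_2^2+\sum_{\ell=k+1}^N\E\big[Y^k_\ell[v]^TQ_{k,\ell}Y^k_\ell[v]\big].
\end{align*}
Thus $u$ is an equilibrium exactly when $\cL_k\equiv0$ and $\cK_k\ge0$ for all
$k\in\T_t$. These are the stationary and convexity conditions of
\cite[Theorem 2.4]{LNZ}. We call $u$ \emph{stationary} if all $\cL_k$ vanish.

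The worst case is described by a scalar recursion. Put $\beta_0=0$ and, for
$j\ge1$,
\begin{equation}\label{rec-open}
\left\{\begin{array}{l}
\displaystyle\tau_j=\sum_{i=1}^jd_i\rho^{2i},\qquad
\kappa_j=\sum_{i=1}^jd_i\rho^{2i}\prod_{l=1}^{i-1}q(\beta_{j-l}),\\[4mm]
\displaystyle s_j=\frac{(1+\sigma)\kappa_j}{2+(1-\sigma)\tau_j},\qquad
\beta_j=\frac{s_j}{\sqrt{1-s_j^2}} .
\end{array}\right.
\end{equation}
The recursion \emph{breaks down} at the first $j$ with $s_j\ge1$.

\begin{proposition}\label{prop-open}
If $s_1,\dots,s_{N-t}<1$, then each problem in $\cC(\rho,\sigma,d)$ with horizon
$N$ has exactly one stationary control for $(t,x)$. This control is an open-loop
equilibrium, depends linearly on $x$, and satisfies
\begin{equation}\label{gain-open}
\|u_k\|_2\le\beta_{N-k}\|X^*_k\|_2,\qquad k\in\T_t .
\end{equation}
\end{proposition}

\emph{Proof.} This is proved in Appendix A. \hfill$\square$

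\begin{lemma}\label{lem-attain}
Both radii in (\ref{radii}) are positive and finite. Moreover,
$\rho\le\rho_\ast$ if and only if $\Lambda_\ast(\rho,\beta)\le2\beta$ for some
$\beta>0$.
\end{lemma}

\emph{Proof.} Both series increase with $\rho$, and for $\beta=1$ they tend to $0$
as $\rho\downarrow0$. Since $q^2-\beta\ge q^2/2$ and $q-\beta\ge1/(2q)$, the term
$j=2$ of either series is at least $d_2\rho^4q^2/2$. So
$\Lambda_\ast\le2\beta$ implies $d_2\rho^4(1+\beta^2)\le4\beta$. This bounds
$\rho$, and it keeps $\beta$ in a compact subset of $(0,\infty)$ as
$\rho\uparrow\rho_\ast$. By Fatou's lemma the supremum is attained.
\hfill$\square$

\begin{lemma}\label{lem-open}
If $\beta>0$ and $\Lambda_o(\rho,\beta)\le2\beta$, then (\ref{rec-open}) never
breaks down and $\beta_j\le\beta$ for all $j$. If $\rho>\rho_o$, it breaks down.
For all but countably many $\rho>\rho_o$, it does so with $s_j>1$.
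\end{lemma}

\emph{Proof.} Suppose $\Lambda_o(\rho,\beta)\le2\beta$ and $\beta_l\le\beta$ for
$l<j$. Then
$(1+\sigma)q\kappa_j-(1-\sigma)\beta\tau_j\le\Lambda_o(\rho,\beta)\le2\beta$.
Hence $s_j\le\beta/q<1$ and $\beta_j\le\beta$.

Next suppose that $s_j<1$ for all $j$. We show that $\rho\le\rho_o$. If $j\ge1$
and $\beta_0\le\dots\le\beta_j$, then
$\kappa_{j+1}-\kappa_j\ge\tau_{j+1}-\tau_j$. As $1+\sigma\ge(1-\sigma)s_j$, this
gives $s_{j+1}\ge s_j$. So $\{\beta_j\}$ is nondecreasing. From $s_j<1$ we also
get
\[
\big(q(\beta_1)-1\big)(\tau_j-\tau_1)\le\kappa_j-\tau_j<2 .
\]
Therefore $\{\tau_j\}$ and $\{\kappa_j\}$ are bounded. Since
$\kappa_{j+1}\ge d_2\rho^4q(\beta_j)$, the sequence $\{\beta_j\}$ has a finite
limit $\beta>0$. Monotone convergence in (\ref{rec-open}) yields
$\Lambda_o(\rho,\beta)=2\beta$, so $\rho\le\rho_o$.

Finally, for $0<s\le1$, the difference $s_j-s$ has the sign of
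\[
\sum_{i=1}^jd_i\rho^{2i}\Big[(1+\sigma)\prod_{l=1}^{i-1}q(\beta_{j-l})
-(1-\sigma)s\Big]-2s,
\]
and the brackets are nonnegative. By induction on $j$, each $s_j$ increases
strictly with $\rho$ as long as it is defined and at most $1$. For each $j$, the
equality $s_j=1$ thus holds for at most one $\rho$. \hfill$\square$

\begin{theorem}\label{thm-open}
These three assertions are equivalent.

(i) $\rho\le\rho_o$.

(ii) Every problem in $\cC(\rho,\sigma,d)$ has a unique open-loop equilibrium
control for every initial pair.

(iii) Every noise-free, single-input problem in $\cC(\rho,\sigma,d)$ with constant
system matrices and $R_{t,k}=d_{k-t}$ has an open-loop equilibrium control for
every initial pair.

Moreover, whenever $s_1,\dots,s_N<1$, equality holds in (\ref{gain-open}) for all
$k\in\T$ for some problem as in (iii) and some $x\ne0$.
\end{theorem}

\emph{Proof.} (i)$\Rightarrow$(ii) follows from Proposition \ref{prop-open} and
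Lemmas \ref{lem-attain} and \ref{lem-open}, and (ii)$\Rightarrow$(iii) is clear.

(iii)$\Rightarrow$(i). Let $\rho>\rho_o$. The classes increase with $\rho$. By
Lemma \ref{lem-open} we may therefore lower $\rho$ and assume that
$s_1,\dots,s_{N-1}<1<s_N$ for some $N$. Take $n=N+1$, $m=1$, $C=D=0$ and the shift
register
\[
B=\rho e_1,\qquad Ae_i=\rho e_{i+1}\ (i<n),\qquad Ae_n=0 .
\]
Define a reference trajectory by $\bar X_0=0$, $\bar u_0=1$ and
$\bar u_k=\beta_{N-k}|\bar X_k|$ for $k\ge1$. Put $j=N-k$ and
$z_k=(|\bar X_k|^2+\bar u_k^2)^{1/2}$. For $1\le i\le j$,
\[
Y^k_{k+i}[1]=\rho^ie_i,\qquad e_i^T\bar X_{k+i}=\rho^i\bar u_k,\qquad
|\bar X_{k+i}|=\rho^iz_k\prod_{l=1}^{i-1}q(\beta_{j-l}).
\]
Let $y=\bar X_{k+i}/|\bar X_{k+i}|$. Let $f_\pm$ be the unit vector along
$e_i\pm y$, with $f_-=0$ if $y=e_i$. As $f_+\perp f_-$, the weight
\[
Q_{k,k+i}=d_i\big(f_-f_-^T-\sigma f_+f_+^T\big)
\]
obeys (H2), and $2e_i^TQ_{k,k+i}y=d_i[(1-\sigma)e_i^Ty-(1+\sigma)]$. Set
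$Q_{k,k}=I$. Along the reference trajectory, $\cL_k(v)=\E[v]\,\cL_k(1)$ and
\begin{equation}\label{Lk}
2\cL_k(1)=\big(2+(1-\sigma)\tau_j\big)\bar u_k-(1+\sigma)\kappa_jz_k .
\end{equation}
This vanishes for $k\ge1$, where $\bar u_k=s_jz_k$. It is negative for $k=0$,
where $\bar u_0=z_0=1$ and $s_N>1$.

We now modify the weights of Player $0$ only. Consider the initial pair
$(0,\xi e_1)$ with $\xi\in\R$. The action $u_0$ is deterministic, and
$X^*_1=\rho(u_0e_1+\xi e_2)$. By Proposition \ref{prop-open}, the stationary
conditions for $k\ge1$ determine $u|_{\T_1}$ as a linear function of $X^*_1$. With
this continuation,
\[
\cL_0(1)=Wu_0+H\xi ,
\]
where $W$ and $H$ are affine functions of $(Q_{0,1},\dots,Q_{0,N})$. For the
weights above, $W<0$ by (\ref{Lk}). The two alternative choices
\[
Q_{0,1}=\tfrac12d_1(e_1\pm e_2)(e_1\pm e_2)^T,\qquad Q_{0,\ell}=0\quad(\ell\ge2)
\]
also obey (H2), and they give $W=1+d_1\rho^2/2$ and $H=\pm d_1\rho^2/2$. Form the
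convex combination of the original weights with each alternative for which $W=0$.
The coefficient lies in $(0,1)$ and is the same in both cases, so the two values
of $H$ differ. One of them is nonzero. For that choice, no control is stationary
for $(0,e_1)$, and (iii) fails.

For the last assertion, use the same construction with $\bar X_0=e_1$ and
$\bar u_0=\beta_N$. Then (\ref{Lk}) vanishes for every $k$. \hfill$\square$

\begin{remark}\rm
Suppose the system matrices do not depend on $t$. The decoupling in
\cite[Theorem 2.6]{LNZ} leads to the nonsymmetric GDREs
\[
\hat P_{t,k}=Q_{t,k}+A_k^T\hat P_{t,k+1}(A_k+B_k\Psi_k)
+C_k^T\hat P_{t,k+1}(C_k+D_k\Psi_k),\qquad \hat P_{t,N}=Q_{t,N},
\]
where $\hat W_k\Psi_k+\hat H_k=0$ is required, with
\[
\hat W_k=I+B_k^T\hat P_{k,k+1}B_k+D_k^T\hat P_{k,k+1}D_k,\qquad
\hat H_k=B_k^T\hat P_{k,k+1}A_k+D_k^T\hat P_{k,k+1}C_k .
\]
If $u_\ell=\Psi_\ell X^*_\ell$ for $\ell>k$, then
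$\cL_k(v)=\E[v^T(\hat W_ku_k+\hat H_kX^*_k)]$. At the largest $k$ with $\hat W_k$
singular, a kernel vector would give a nonzero stationary control for $(k,0)$.
Hence for $\rho\le\rho_o$ all $\hat W_k$ are invertible and the GDREs are solvable.
For $\rho>\rho_o$ the problem constructed above has $\hat W_0=0\ne\hat H_0$. When
$\sigma=0$, its weights satisfy $Q_{t,k}\ge0$ and $R_{t,k}>0$.
\end{remark}

\section{Critical radius for linear feedback equilibrium strategy}

\begin{definition}[\cite{LNZ}]
A sequence $\Phi=\{\Phi_k\}_{k\in\T}$ of $m\times n$ matrices is a linear feedback
equilibrium strategy if the following holds for every initial pair $(t,x)$ and
every $k\in\T_t$. Let $X^*$ be the actual state generated by $\Phi$, and let the
actions after time $k$ be $u_\ell=\Phi_\ell X^k_\ell$. Then $u_k=\Phi_kX^*_k$
minimizes $J(k,X^*_k;\cdot)$.
\end{definition}

Given $\Phi$, define $P_{t,N}=Q_{t,N}$ and
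\begin{equation}\label{GDRE}
\left\{\begin{array}{l}
M_{t,k}=F_{t,k}^T\diag(P_{t,k+1},P_{t,k+1})F_{t,k},\\[1mm]
P_{t,k}=Q_{t,k}+\Phi_k^TR_{t,k}\Phi_k
+\begin{bmatrix}I\\\Phi_k\end{bmatrix}^TM_{t,k}\begin{bmatrix}I\\\Phi_k\end{bmatrix}.
\end{array}\right.
\end{equation}
At the state $x$, the action $u$ costs Player $k$ the amount
$x^TQ_{k,k}x+|u|^2+z^TM_{k,k}z$, where $z=(x,u)$. Write the last $m$ rows of
$I+M_{k,k}$ as $[H_k\ \ W_k]$. Then $\Phi$ is an equilibrium exactly when
\begin{equation}\label{fb-cond}
W_k\ge0,\qquad W_k\Phi_k+H_k=0,\qquad k\in\T .
\end{equation}
When all $W_k>0$, these are the symmetric GDREs of \cite[Theorem 3.3]{LNZ}.

For $\theta\ge0$ with $\sigma\theta<1$, put
\[
a=1-\sigma\theta,\qquad b=1+\theta,\qquad \Gamma(\theta)=\frac{b-a}{2\sqrt{ab}} .
\]
The function $\Gamma$ is increasing, and $\Gamma/q(\Gamma)=(b-a)/(b+a)$.
Consequently, for $\beta>0$,
\begin{equation}\label{Gamma}
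\theta\big[(1+\sigma)q-(1-\sigma)\beta\big]\le2\beta
\quad\Longleftrightarrow\quad \sigma\theta<1\text{ and }\Gamma(\theta)\le\beta,
\end{equation}
with equality on the left exactly when $\Gamma(\theta)=\beta$. Let
$\cD(g)=\sum_{j\ge1}d_jg^j$. The substitution $g=\rho^2q^2$ in (\ref{Lf}) gives
\begin{equation}\label{rhof}
\rho_f^2=\max_g\frac{g}{1+\Gamma(\cD(g))^2},
\end{equation}
where $g$ runs over the positive numbers with $\cD(g)<\infty$ and
$\sigma\cD(g)<1$.

The counterpart of (\ref{rec-open}) starts from $\gamma_0=0$ and $g_0=\rho^2$:
\begin{equation}\label{rec-fb}
\theta_j=\sum_{i=1}^jd_i\,g_{j-1}g_{j-2}\cdots g_{j-i},\qquad
\gamma_j=\Gamma(\theta_j),\qquad g_j=\rho^2(1+\gamma_j^2).
\end{equation}
It breaks down at the first $j$ with $\sigma\theta_j\ge1$.

\begin{proposition}\label{prop-fb}
If $\sigma\theta_j<1$ for $j\le N$, then each problem in $\cC(\rho,\sigma,d)$ with
horizon $N$ has a unique linear feedback equilibrium strategy, and
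$\|\Phi_k\|\le\gamma_{N-k}$ for $k\in\T$. Equality holds for all $k$ in each of
the following cases:

(a) a problem with $n=m=2$, or, when $\sigma=0$, a scalar noise-free problem with
$Q_{t,k}=R_{t,k}=d_{k-t}$;

(b) a noise-free problem with $n=m=2^N$ whose system matrices do not depend on $t$.
\end{proposition}

\emph{Proof.} For $t<k$ define $\pi_{t,N}=g_0d_{N-t}$ and
$\pi_{t,k}=g_{N-k}(d_{k-t}+\pi_{t,k+1})$. Unwinding gives
$\pi_{k,k+1}=\theta_{N-k}$. We prove by backward induction that the gains are
uniquely determined and that
\begin{equation}\label{Pbound}
-\sigma\pi_{t,k}I\le\rho^2P_{t,k}\le\pi_{t,k}I,\qquad t<k\le N .
\end{equation}
For $k=N$ this is (H2). Assume it at time $k+1$, put $j=N-k$, and let $a,b$
correspond to $\theta_j$. By (H1), $aI\le I+M_{k,k}\le bI$. So $W_k>0$, and
(\ref{fb-cond}) determines $\Phi_k$. For $u=\Phi_kx$, $z=(x,u)$ and $v=(0,u)$, we
have $v^T(I+M_{k,k})z=0$. Hence
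\[
\frac{a+b}2|u|^2=v^T\Big(\frac{a+b}2I-I-M_{k,k}\Big)z\le\frac{b-a}2|u||z| .
\]
This gives $|u|\le\gamma_j|x|$ and $\rho^2|z|^2\le g_j|x|^2$. By (\ref{GDRE}), the
number $x^TP_{t,k}x$ lies between $-\sigma$ and $1$ times
$(d_{k-t}+\pi_{t,k+1})|z|^2$. This proves (\ref{Pbound}) at time $k$.

For the equality cases, again with $j=N-k$, let
\[
\Sigma=\diag(1,-\sigma),\qquad
O_j=\frac1{\sqrt{a+b}}\begin{bmatrix}\sqrt b&-\sqrt a\\ \sqrt a&\sqrt b\end{bmatrix},
\qquad S_j=O_j^T\Sigma O_j .
\]
The second row of $I+\theta_jS_j=O_j^T\diag(b,a)O_j$ is
$\big((a-b)\sqrt{ab},\,2ab\big)/(a+b)$. So, for scalars $x$ and $u$,
\begin{equation}\label{minimizer}
u^2+\theta_j(x,u)S_j(x,u)^T\ \text{ is minimized at }\ u=\gamma_jx .
\end{equation}
In both constructions we take $Q_{k,k}=R_{k,k}=I$.

(a) For $t<k$ let $Q_{t,k}=R_{t,k}=d_{k-t}\Sigma$. At step $k$, send the state
$x\in\R^2$ and the action $u\in\R^2$ to
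\[
\rho O_j\begin{bmatrix}x_1\\u_1\end{bmatrix}
+\rho O_j\begin{bmatrix}x_2\\u_2\end{bmatrix}w_k\quad\text{for Player }k,\qquad
\frac{\rho(x+\gamma_ju)}{q(\gamma_j)}\quad\text{for Players }t<k .
\]
Both maps have norm $\rho$. Backward induction with (\ref{minimizer}) gives
$\Phi_k=\gamma_jI$ and $\rho^2P_{t,k}=\pi_{t,k}\Sigma$. For $\sigma=0$, the same
induction applies after deleting the second coordinates of the state and the
control.

(b) Let the state and the action at time $k$ lie in $(\R^2)^{\otimes k}$, and let
\[
X_{k+1}=\rho(X_k\otimes e_1+u_k\otimes e_2)
\]
for all players. For $t<k$, let $S^{t,k}$ act as $S_{N-t}$ on the $(t+1)$-th
factor and as the identity on the others. Put $Q_{t,k}=R_{t,k}=d_{k-t}S^{t,k}$. If
$\rho^2P_{k,k+1}=\theta_jS^{k,k+1}$, then (\ref{minimizer}), applied to each
coordinate, gives $\Phi_k=\gamma_jI$. Then
$X_{k+1}=\rho X_k\otimes(1,\gamma_j)^T$, and induction yields
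$\rho^2P_{t,k}=\pi_{t,k}S^{t,k}$. Finally, pad all spaces to dimension $2^N$,
extending $Q_{k,k}$ and $R_{k,k}$ by the identity and the other matrices by zero.
\hfill$\square$

\begin{theorem}\label{thm-fb}
Assertions (i) and (ii) below are equivalent. If $\sigma>0$, they are also
equivalent to (iii).

(i) $\rho\le\rho_f$.

(ii) Every problem in $\cC(\rho,\sigma,d)$ has a unique linear feedback
equilibrium strategy, and one constant bounds $\|\Phi_k\|$ for all these problems
and all $k$.

(iii) Every problem in $\cC(\rho,\sigma,d)$ has a linear feedback equilibrium
strategy.

If $\sigma=0$, the strategy always exists and is unique, and the largest value of
$\|\Phi_0\|$ on the horizon $N$ is $\gamma_N$. If in addition $\rho>\rho_f$, then
\begin{equation}\label{rate}
\lim_{N\to\infty}\frac{\log\log\gamma_N}{N}=\log2 .
\end{equation}
\end{theorem}

\emph{Proof.} (i)$\Rightarrow$(ii). Choose $\beta>0$ with
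$\Lambda_f(\rho,\beta)\le2\beta$. If $\gamma_l\le\beta$ for $l<j$, then
$\theta_j\le\cD(\rho^2q^2)$. By (\ref{Gamma}), $\sigma\theta_j<1$ and
$\gamma_j\le\beta$. Now apply Proposition \ref{prop-fb}. Clearly (ii) implies
(iii).

For the converses, note first that $\theta_j$ and $\gamma_j$ are nondecreasing, by
induction. Suppose (\ref{rec-fb}) never breaks down and $\{\theta_j\}$ is bounded.
Since $\theta_{j+1}\ge d_1g_j$, the sequence $\{\gamma_j\}$ has a finite limit
$\beta>0$. Passing to the limit in the equality case of (\ref{Gamma}) gives
$\Lambda_f(\rho,\beta)=2\beta$. Hence, for $\rho>\rho_f$, the recursion breaks
down if $\sigma>0$, and $\theta_j\to\infty$ if $\sigma=0$.

Let $\sigma>0$ and $\rho_f<\rho'<\rho$. Run (\ref{rec-fb}) with $\rho'$, and let
$N$ be the index at which it breaks down. Use construction (a) with radius $\rho'$
at the steps $k\ge1$, and let $X_1=\rho u_0$. The gains $\Phi_1,\dots,\Phi_{N-1}$
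are forced. They lead to $W_0=I+(\rho/\rho')^2\theta_N\Sigma$, which has a
negative eigenvalue. By (\ref{fb-cond}), assertion (iii) fails.

Let $\sigma=0$. The recursion cannot break down, so Proposition \ref{prop-fb}
applies for all $N$. It remains to prove (\ref{rate}) for $\rho>\rho_f$, which
also refutes (ii). We have
\[
\frac{1+\theta_j}4\le1+\gamma_j^2=\frac{(2+\theta_j)^2}{4(1+\theta_j)}\le1+\theta_j .
\]
As $d$ is nonincreasing, $\theta_{j+1}\le g_j(1+\theta_j)$. So
$1+\theta_{j+1}\le(1+\rho^2)(1+\theta_j)^2$, and $\log\gamma_j=O(2^j)$. In the
other direction, fix $i\ge2$ and define $c>0$ by $c^{i-1}=\rho^2d_i/4$. For
$j\ge i$,
\[
cg_j\ge c\rho^2\theta_j/4\ge(cg_{j-1})\cdots(cg_{j-i}).
\]
Since $g_j\to\infty$, the numbers $\log(cg_j)$ are eventually at least a positive
multiple of $\lambda_i^j$, where $\lambda_i$ is the positive root of
$\lambda^i=\lambda^{i-1}+\dots+1$. As $\lambda_i\to2$ when $i\to\infty$,
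(\ref{rate}) follows. \hfill$\square$

\medskip

We can now say when the definiteness assumption of \cite[Corollary 3.4]{LNZ} can
be relaxed by an amount that does not depend on the horizon.

\begin{corollary}\label{cor-robust}
Fix $\rho$ and $d$. There is a $\sigma>0$ such that every problem in
$\cC(\rho,\sigma,d)$ has a linear feedback equilibrium strategy if and only if
$\rho<\rho_f(0,d)$.
\end{corollary}

\emph{Proof.} For fixed $\theta>0$, the value $\Gamma(\theta)$ is continuous and
strictly increasing in $\sigma$. The maximum in (\ref{rhof}) is attained.
Therefore $\rho_f(\sigma,d)<\rho_f(0,d)$ for $\sigma>0$, and
$\rho_f(\sigma,d)\to\rho_f(0,d)$ as $\sigma\downarrow0$. \hfill$\square$

\medskip

The radius $\rho_f(0,d)$ also governs computation. A \emph{straight-line program}
is a list of integers, each specified as $1$ or as the sum, difference or product
of two earlier ones. PosSLP asks whether the last integer is positive. With an
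oracle for PosSLP, one can simulate in polynomial time every constant-free
polynomial-time decision algorithm that uses exact real arithmetic on rational
inputs \cite{ABKM}. To our knowledge, no polynomial-time algorithm for PosSLP is
known.

Call a problem \emph{purely discounted} if $Q_{t,k}=d_{k-t}I$ and
$R_{t,k}=d_{k-t}I$. Running times below refer to Turing machines, with all system
matrices listed and all numbers written in binary.

\textbf{Problem (SIGN)$_\rho$.} The input is a purely discounted problem with
rational system matrices satisfying (H1), and a rational $\varepsilon>0$. It is
promised that the $(1,1)$ entry of $\Phi_0$ has modulus at least $\varepsilon$.
Decide whether this entry is positive.

\begin{theorem}\label{thm-comp}
Fix $\rho$ and $d$, where $d_j$ is rational and computable in time polynomial in
$j$. Consider purely discounted problems with rational system matrices satisfying
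(H1).

(i) If $\rho\le\rho_f(0,d)$, all the gains can be computed to within $\varepsilon$
in time polynomial in the input length and $\log(1/\varepsilon)$. In particular,
Problem (SIGN)$_\rho$ is solvable in polynomial time.

(ii) If $\rho>\rho_f(0,d)$, a straight-line program with output $v$ can be
converted in polynomial time into a noise-free problem with $n=2$, $m=1$ and
$\Phi_0=(v,0)$. Problem (SIGN)$_\rho$ is then equivalent to PosSLP under
polynomial-time many-one reductions, even when restricted to such problems and to
$\varepsilon=1$.

(iii) The conclusion of (i) holds for every $\rho$ if $n=1$, or if the system
matrices do not depend on $t$.
\end{theorem}

\emph{Proof.} This is proved in Appendix B. \hfill$\square$

\section{Comparison}

For definite weights the feedback strategy always exists, whereas the open-loop
control may not. This suggests that the feedback notion is the more robust one.
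The critical radii are ordered in the opposite way.

\begin{theorem}\label{thm-compare}
For every discount function $d$ and every $\sigma\in[0,1]$, we have
$\rho_f<\rho_o$.
\end{theorem}

\emph{Proof.} Let $\beta>0$. The coefficients of $d_j\rho^{2j}$ in (\ref{Lo}) and
(\ref{Lf}) are, respectively,
\[
(1-\sigma)(q^j-\beta)+2\sigma q^j\qquad\text{and}\qquad
(1-\sigma)q^{2j}(q-\beta)+2\sigma q^{2j+1}.
\]
The first is strictly smaller provided that $q^j-\beta<q^{2j}(q-\beta)$. This is
clear for $j=1$. For $j\ge2$ we have $q^j+1\ge2q>q+\beta$, and therefore
\[
(q^{2j}-1)(q-\beta)=(q^j-1)\frac{q^j+1}{q+\beta}>q^j-q ,
\]
which is the required inequality.

Choose $\beta$ with $\Lambda_f(\rho_f,\beta)\le2\beta$. Then
$\Lambda_o(\rho_f,\beta)<2\beta$. Also $\cD(\rho_f^2q^2)<\infty$, so
$\Lambda_o(\rho,\beta)$ is finite and continuous for $\rho^2\le\rho_f^2q$. The
strict inequality thus persists for some $\rho>\rho_f$. \hfill$\square$

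\medskip

For $\rho_f<\rho\le\rho_o$, every problem of the class has a unique open-loop
equilibrium, with a uniform bound in (\ref{gain-open}). In the same class, the
feedback equilibrium can fail to exist if $\sigma>0$, and it can be doubly
exponentially large if $\sigma=0$.

The recursions explain the gap. The stationary condition of a player pairs the
predicted trajectory with the response to a deviation. Under feedback, the later
gains amplify both factors, and $\theta_j$ contains products of
$q(\gamma_l)^2$. In open loop the later actions do not react to the deviation.
Only the trajectory is amplified, and $\kappa_j$ contains products of
$q(\beta_l)$.

Neither radius improves if the players share their model. This is part of Theorem
\ref{thm-open} for $\rho_o$. For $\rho_f$ it follows from construction (b). When
$\sigma>0$, take radius $\rho'$ at the steps $k\ge1$, radius $\rho$ at step $0$,
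and $S_N=\Sigma$. Then $W_0$ has the negative eigenvalue
$1-\sigma(\rho/\rho')^2\theta_N$, as in the proof of Theorem \ref{thm-fb}.

\section{Examples}

We evaluate the radii for two discount functions, and then exhibit doubly
exponential growth with time-invariant data.

\begin{example}\rm
Let $d_j=\delta^j$ with $0<\delta\le1$.
\end{example}

With $\theta=\cD(g)$ we have $\delta g=\theta/(1+\theta)$. By (\ref{rhof}) and the
inequality of arithmetic and geometric means,
\[
\delta\rho_f^2=\max_\theta
\frac{4\theta(1-\sigma\theta)}{[(1+\sigma)\theta+2(1-\sigma\theta)]^2}
=\frac1{2(1+\sigma)} .
\]
For the open-loop radius, put $r=\delta\rho^2$, which must be less than $1$, and
$c=(1+\sigma)(1-r)/(2-(1+\sigma)r)$. With $\beta=\tan\varphi$, the inequality
$\Lambda_o\le2\beta$ reads $r(c/\sin\varphi+1/\cos\varphi)\le1$. Minimizing over
$\varphi$ shows that
\[
\rho\le\rho_o\quad\Longleftrightarrow\quad r<1\ \text{ and }\
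r^{2/3}\big(1+c^{2/3}\big)\le1 .
\]
For $\delta=1$ and $\sigma=1$ we get $\rho_f=1/2$ and $\rho_o=2^{-3/4}$. For
$\delta=1$ and $\sigma=0$ we get $\rho_f=1/\sqrt2$ and $\rho_o\approx0.758$. In
the latter case, $\zeta_j=\rho^2(2+\theta_j)/4$ obeys
$\zeta_{j+1}=\zeta_j^2+\rho^2/2$, and $\rho_f$ corresponds to the escape parameter
$1/4$ of the quadratic map. Example \ref{ex-intro} is the case $\rho=1$.

\begin{example}\rm
Let $\sigma=0$ and $d_j=1/(1+j)$, the hyperbolic discount function of
\cite[Example 1.1]{LNZ}.
\end{example}

Here $1+\cD(g)=-g^{-1}\log(1-g)$, and (\ref{rhof}) becomes
\[
\rho_f^2=\max_{0<g<1}\frac{-4g^2\log(1-g)}{(g-\log(1-g))^2},\qquad
\rho_f\approx0.854 .
\]

\begin{example}\rm
Let $n=2$ and $m=1$, with identity weights and no noise, and let
\[
[A_{k,k}\ \ B_{k,k}]=\begin{bmatrix}1&0&0\\0&0&-1\end{bmatrix},\qquad
[A_{t,k}\ \ B_{t,k}]=\begin{bmatrix}0&0&1\\1&1&0\end{bmatrix}\quad(t<k).
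\]
Each player uses one fixed model for the present step and another for all later
steps.
\end{example}

We have $\Phi_{N-j}=(\psi_j,0)$. Let $y_j$ be the $(1,2)$ entry of
$P_{N-j,N-j+1}$; its $(2,2)$ entry is $j$. By (\ref{GDRE}) and (\ref{fb-cond}),
$\psi_j=y_j/(j+1)$ and $y_{j+1}=\psi_jy_j+j$. Hence
\[
\psi_1=0,\qquad \psi_{j+1}=\frac{(j+1)\psi_j^2+j}{j+2}\ge\frac{\psi_j^2}2 .
\]
Direct evaluation gives $\psi_7>4$. So $\|\Phi_0\|\ge2^{2^{N-7}}$ for all $N\ge7$.

\section{Conclusion}

Under (H1) and (H2), we have found the largest norm of the system matrices that
guarantees an open-loop equilibrium control, and the largest norm that guarantees
a linear feedback equilibrium strategy with uniformly bounded gains. The second is
always smaller. These are worst-case statements, and an individual problem of
larger norm may behave well. The feedback radius is already sharp in dimension
two. The open-loop counterexample has dimension $N+1$, and we have not determined
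the open-loop radius in a fixed dimension.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\subsection*{A. Proof of Proposition \ref{prop-open}}

\emph{The estimate.} We prove (\ref{gain-open}) for every stationary control by
backward induction. Fix $k$, put $j=N-k$, and assume the estimate at all later
times. Let
\[
h=\|u_k\|_2^2,\qquad z^2=\|X^*_k\|_2^2+h,\qquad
\xi_i=\rho^{2i}z^2\prod_{l=1}^{i-1}(1+\beta_{j-l}^2),\quad 1\le i\le j .
\]
We may suppose $h>0$. The analogue of (\ref{step}) for $X^*$ and the induction
hypothesis give $\|X^*_{k+i}\|_2^2\le\xi_i$. They also give
$\|u_{k+i}\|_2^2\le\beta_{j-i}^2\xi_i$ for $i<j$.

Write $X=X^k$ and $Y=Y^k[u_k]$. For real $\lambda$, the process $X+\lambda Y$ is
the state of Player $k$ when $u_k$ is replaced by $(1+\lambda)u_k$. By
(\ref{step}) and induction on $i$,
\begin{equation}\label{envelope}
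\|X_{k+i}+\lambda Y_{k+i}\|_2^2\le\xi_i+(\lambda^2+2\lambda)\rho^{2i}h .
\end{equation}
For $\lambda>0$, polarization, (H2) and (\ref{envelope}) give
\begin{align*}
-4\lambda\,\E\big[Y_{k+i}^TQ_{k,k+i}X_{k+i}\big]
&\le d_i\|X_{k+i}-\lambda Y_{k+i}\|_2^2+\sigma d_i\|X_{k+i}+\lambda Y_{k+i}\|_2^2\\
&\le d_i\big[(1+\sigma)(\xi_i+\lambda^2\rho^{2i}h)-2(1-\sigma)\lambda\rho^{2i}h\big].
\end{align*}
Choose $\lambda^2=\xi_i/(\rho^{2i}h)$, separately for each $i$. Then
\[
-2\,\E\big[Y_{k+i}^TQ_{k,k+i}X_{k+i}\big]
\le d_i\big[(1+\sigma)\rho^i\sqrt{\xi_ih}-(1-\sigma)\rho^{2i}h\big].
\]
Sum over $i$ and use $\cL_k(u_k)=0$. The result is
$2h\le(1+\sigma)\kappa_jz\sqrt h-(1-\sigma)\tau_jh$, that is, $\sqrt h\le s_jz$.
Since $s_j<1$, this is (\ref{gain-open}) at time $k$.

\emph{Uniqueness.} The stationary conditions are linear in $(x,u)$. For $x=0$, the
estimate gives in turn $u_t=0$, $X^*_{t+1}=0$, $u_{t+1}=0$, and so on. Hence there
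is at most one stationary control for each $x$.

\emph{Existence.} For a set $U$ of times, put $w_U=\prod_{i\in U}w_i$. If
$U,U'\subset\T_k$, successive conditioning shows that $\E[w_Uw_{U'}|\cF_{k-1}]$
equals $1$ for $U=U'$ and $0$ otherwise. Let $V$ be the finite-dimensional space
of controls
\[
u_k=\sum_{U\subset\{t,\dots,k-1\}}c_{k,U}\,w_U,\qquad c_{k,U}\in\R^m,\quad k\in\T_t .
\]
For $u\in V$ we can write $X^k_\ell=\sum_Uw_UX^k_{\ell,U}$ and
$Y^k_\ell[v]=\sum_Uw_U\Xi^k_{\ell,U}v$, where $U\subset\{k,\dots,\ell-1\}$. Here
the matrices $\Xi^k_{\ell,U}$ are deterministic, and the vectors $X^k_{\ell,U}$
are multilinear polynomials in $w_t,\dots,w_{k-1}$. Thus, for every admissible $v$,
\[
\cL_k(v)=\E[v^T\chi_k],\qquad
\chi_k=u_k+\sum_{\ell=k+1}^N\sum_U(\Xi^k_{\ell,U})^TQ_{k,\ell}X^k_{\ell,U}.
\]
The map $(x,u)\mapsto\chi$ is linear from $\R^n\times V$ to $V$. Its restriction
to $x=0$ is injective by uniqueness, and hence bijective. So $\chi=0$ has a
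solution $u\in V$ for each $x$, and this solution is linear in $x$.

\emph{Convexity.} By (\ref{step}) and (H2),
$\cK_k(v)\ge(1-\sigma\tau_j)\|v\|_2^2$. Since $\kappa_j\ge\tau_j$ and $s_j<1$, we
have $2\sigma\tau_j\le(1+\sigma)\kappa_j-(1-\sigma)\tau_j<2$. The stationary
control is therefore an equilibrium. \hfill$\square$

\subsection*{B. Proof of Theorem \ref{thm-comp}}

\textbf{Proof of (i) and (iii).} Suppose that a bound $K\ge1$ for all
$\|P_{t,k}\|$, $t<k$, is available, with $\log K$ polynomial in the input length.
Consider tuples $(P_{t,k+1})_{t\le k}$ of positive semidefinite matrices of norm
at most $K+1$. For them $W_k\ge I$. So $\Phi_k$ and $(P_{t,k})_{t<k}$ are
Lipschitz functions of the tuple, with a constant $K_1\ge1$ that is polynomial in
$K$ and $\rho$. The new matrices are again positive semidefinite.

Perform each step exactly. Then round the new matrices symmetrically to entries in
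$\delta\mathbb Z$ and add $n\delta I$, which preserves positive semidefiniteness.
Each step adds an error of norm at most $2n\delta$. Choose $\delta$ to be the
largest power of $2$ with $2n\delta NK_1^{N+1}\le\min(1,\varepsilon)$. By
induction the computed matrices have norm at most $K+1$, and the computed gains
are within $\varepsilon$ of the true ones. All numbers have polynomial length.

It remains to find $K$. In case (i), the sequence $\{g_j\}$ is bounded, so
(\ref{Pbound}) gives $\log K=O(N)$.

If the system matrices do not depend on $t$, all players predict the same
trajectory. As $d$ is nonincreasing, $P_{t,k}\le P_{k,k}$, where $P_{N,N}=I$.
Comparison with the action $0$ gives
$\|P_{k,k}\|\le1+\rho^2\|P_{k+1,k+1}\|$. So $K=(1+\rho^2)^N$ suffices.

If $n=1$, write $F_{k,k}=[\mathbf A\ \ \mathbf B]$ and $p=P_{k,k+1}$. Then
$\Phi_k=-(I+p\mathbf B^T\mathbf B)^{-1}p\mathbf B^T\mathbf A$. Its norm is at most
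$\rho\|\mathbf B^\dagger\|$, where $\dagger$ is the Moore--Penrose inverse. As
$\mathbf B$ is rational, this is at most $2$ to a power polynomial in the input
length. Now use $P_{t,k}\le(1+\|\Phi_k\|^2)(1+\rho^2P_{t,k+1})$.

\medskip
\textbf{Proof of (ii).} Fix a rational $\eta$ with $0<\eta\le\min(1,\rho)/2$, and
put $\mu_j=\eta^{2j+2}d_{j+1}/2$. This sequence decreases, and $\log(1/\mu_j)$ is
bounded by a polynomial in $j$.

\emph{Step 1: one large gain.} Take $\rho'\in(\rho_f(0,d),\rho)$. By Theorem
\ref{thm-fb}, the scalar problem (a) with radius $\rho'$ and some horizon $N_0$
has first gain larger than $2/\mu_2^2$. The gains are continuous in the system
matrices, because $W_k\ge1$. We may thus make these matrices rational, keeping (H1)
with radius $\rho$ and a first gain $\Omega\ge2/\mu_2^2$. These data do not depend
on the program.

Let $N=L+N_0$, with $L$ chosen below. Players $L,\dots,N-1$ use this scalar
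problem in the first coordinate, and all other entries of their system matrices
are zero. Then $\Phi_L=(\Omega,0)$.

\emph{Step 2: the earlier players do arithmetic.} A player $t<L$ uses zero system
matrices at the steps $k>L$, and
\[
[A_{t,t}\ \ B_{t,t}]=\eta\begin{bmatrix}1&0&0\\0&0&-1\end{bmatrix}.
\]
At each step $k$ with $t<k\le L$, the matrix $[A_{t,k}\ \ B_{t,k}]$ is one of
\[
\mathrm{ADD}(c)=\eta\begin{bmatrix}1&0&0\\0&1&c\end{bmatrix}\quad(|c|\le1),\qquad
\mathrm{MUL}=\eta\begin{bmatrix}0&0&1\\0&1&0\end{bmatrix}.
\]
All these matrices have norm at most $\sqrt2\eta\le\rho$. Since $A_{k,k}e_2=0$,
every gain has the form $\Phi_k=(\varphi_k,0)$.

Fix $t<L$, and let $y_k$ and $p_k$ be the $(1,2)$ and $(2,2)$ entries of
$P_{t,k}$. By (\ref{GDRE}), $y_{L+1}=0$, $p_{L+1}=d_{L+1-t}$, and
\[
p_k=d_{k-t}+\eta^2p_{k+1},\qquad
y_k=\begin{cases}\eta^2(y_{k+1}+c\,p_{k+1}\varphi_k)&\text{for ADD}(c),\\
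\eta^2\varphi_ky_{k+1}&\text{for MUL}.\end{cases}
\]
The $p_k$ do not depend on these choices, and $d_{k-t}\le p_k\le4/3$. By
(\ref{fb-cond}), $\varphi_t=\eta^2y_{t+1}/(1+\eta^2p_{t+1})$. Put
\[
r_k=\frac{\eta^{2(k-t)}y_k}{1+\eta^2p_{t+1}},\qquad
\omega_k=\frac{\eta^{2(k-t)+2}p_{k+1}}{1+\eta^2p_{t+1}}\ge\mu_{k-t}.
\]
Then $r_{L+1}=0$ and $r_{t+1}=\varphi_t$. The two choices give
$r_k=r_{k+1}+c\omega_k\varphi_k$ and $r_k=\varphi_kr_{k+1}$, respectively.

In other words, Player $t$ starts an accumulator at $0$ and reads
$\varphi_L,\dots,\varphi_{t+1}$ in this order. On reading $\varphi_k$, the player
either multiplies by it or adds $\alpha\varphi_k$, where $\alpha$ is any
prescribed rational with $|\alpha|\le\mu_{k-t}$. The final content is $\varphi_t$.
Below, $\alpha=0$ unless stated otherwise.

\emph{Step 3: amplification.} Players $L-1$ and $L-2$ add $\alpha\Omega$ with
$\alpha=2/(\mu_2\Omega)\le\mu_2$. Both have gain $2/\mu_2$. For $3\le i\le h$,
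Player $L-i$ forms $(\mu_2\varphi_{L-i+2})\varphi_{L-i+1}$. Then
$\varphi_{L-i}=2^{f_i}/\mu_2$, where $f_1=f_2=1,f_3=2,\dots$ are the Fibonacci
numbers. Put $Z=\varphi_{L-h}$.

By duplicating every line of the program, we may assume that the two operands of
each operation are different lines. Let $\nu\ge2$ be the resulting number of
lines. Take the least $h\ge2$ with $2^{f_h}\ge\mu_{h+2\nu}^{-2}$, and set
$L=h+2\nu$. Then $Z\ge\mu_L^{-2}$ and $h=O(\log\nu)$. By minimality and
$f_h\le2f_{h-1}$, the number $Z$ has polynomial length.

\emph{Step 4: the program.} Assign Players $2\nu-1,\dots,0$ to the lines in order,
two to each line. Consider a line with value $v'$, and suppose that the earlier
values are already available as gains. The first player produces $\mu_Lv'$ as
follows.
\begin{itemize}
\item For the constant $1$, add $(\mu_L/Z)Z$.
\item For a sum or difference, add the two operands with coefficients $\pm\mu_L$.
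\item For a product, add $\mu_L$ times the operand read first, and multiply by the
other.
\end{itemize}
The second player adds $\alpha Z$ with $\alpha=1/(\mu_LZ)\le\mu_L$, and then
multiplies by $\mu_Lv'$. This player's gain is exactly $v'$. Thus $\Phi_0=(v,0)$.
All the entries $c=\alpha/\omega_k$ are rational and computable in polynomial time.

Applying this to a program for the odd integer $2v-1$ reduces PosSLP to Problem
(SIGN)$_\rho$ with $\varepsilon=1$. Conversely, (\ref{GDRE}) and (\ref{fb-cond})
compute $\Phi_0$ by polynomially many additions, subtractions, multiplications and
divisions. No branching is needed, because Gaussian elimination on $W_k\ge I$
requires no pivoting. Carrying numerators and denominators separately gives a
straight-line program for the product of the numerator and the denominator of the
$(1,1)$ entry. This product has the sign of that entry. \hfill$\square$

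\end{document}
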